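\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Phase II of QSDPNAL can be exponentially slower than Phase I:
A lower bound for the warm-started semismooth Newton-CG augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that the fast outer and inner convergence rates of the semismooth Newton-CG augmented Lagrangian method (ALM) behind SDPNAL and QSDPNAL do not imply a fast overall rate. We construct one semidefinite program with four $2\times2$ blocks and five equality constraints. It has primal and dual Slater points, a unique primal solution, a strictly complementary solution and a Lipschitzian KKT error bound. From every starting point, the exact ADMM of QSDPNAL-Phase I reduces the KKT residual to $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. For the ALM with bounded penalty parameters and nonincreasing summable relative tolerances, and from almost every starting point, the outer iterates converge linearly and every subproblem is nondegenerate. Nevertheless, the warm-started Newton method with the Armijo line search needs at least $\varepsilon^{-2/3+o(1)}$ steps in total, whatever the regularization parameters and the accuracy of the CG solves. Under smaller tolerances, the bound persists for geometrically growing penalty parameters, for which the outer rate is superlinear, and for a strongly convex quadratic objective.
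\end{abstract}

\section{Introduction}

Let $\cS^n$ denote the real symmetric matrices of order $n$, with the trace inner product, and let $\Pi$ be the metric projector onto the positive semidefinite cone $\cS^n_+$. We are concerned with the convex quadratic semidefinite programming (QSDP) problem
\[
({\bf P})\quad \min\Big\{\tfrac12\ip{X}{\cQ X}+\ip{C}{X}\ \Big|\ \cA X=b,\ X\in\cS^n_+\Big\}
\]
and its dual
\[
({\bf D})\quad \min\Big\{\tfrac12\ip{W}{\cQ W}-\ip{b}{y}\ \Big|\ S-\cQ W+\cA^*y=C,\ S\in\cS^n_+,\ W\in{\rm Ran}(\cQ)\Big\}.
\]
Here $\cQ$ is self-adjoint and positive semidefinite, and $\cA:\cS^n\to\Re^m$ is linear. The choice $\cQ=0$ gives linear semidefinite programming (SDP).

The method {\sc Qsdpnal} of Li, Sun and Toh \cite{QSDPNAL} solves ({\bf D}) in two phases. Phase I is an alternating direction method of multipliers (ADMM), which supplies a solution of moderate accuracy. Phase II is an augmented Lagrangian method (ALM) whose subproblems are solved by a semismooth Newton-CG (SNCG) method, and its task is to reach high accuracy. It extends the solvers SDPNAL and SDPNAL+ \cite{SDPNAL,SDPNALplus}. Two theorems support this design. If ({\bf P}) has second order growth, then the outer iterations of the ALM converge linearly, and superlinearly when the penalty parameters tend to infinity \cite[Theorem 2.2]{QSDPNAL}. If a subproblem satisfies constraint nondegeneracy, then SNCG converges superlinearly on it \cite[Theorem 3.3]{QSDPNAL}. Neither theorem counts the Newton steps of a whole run. It is natural to ask whether they can be improved to a linear rate in terms of that count.

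Later work has strengthened the theory on both sides. The outer rate of the ALM, which goes back to Rockafellar \cite{RockALM,RockPPA}, was established under growth conditions or strict complementarity in \cite{CST16,CST19,LDZ}. Linear convergence of the ADMM was proved under a KKT error bound by Han, Sun and Zhang \cite{HSZ}, and under strict complementarity of the limit by Kang, Jiang and Yang \cite{KJY}; see also \cite{DLY}. An upper bound on the iteration count of a different, primal-dual, semismooth Newton method is given in \cite{DHDW}. As for negative results, Newton's method is known to be slow on specially built smooth nonconvex functions \cite{CGT}. Curved constraints can force a line search to reject good steps, which is the Maratos effect \cite{Maratos}, and they slow down the minimization of quadratic penalty functions with a large parameter; see, e.g., \cite{NK}. However, the Maratos effect disappears near a minimizer of a fixed function with a semismooth gradient and positive definite generalized Hessians \cite{Facchinei}, and the ALM does not need a large parameter. We know of no published lower bound on the number of Newton steps of the ALM in a setting where both of the above theorems apply.

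We answer the question in the negative, with one explicit problem of order $n=8$ with $m=5$. It satisfies the hypotheses of both theorems. It also has a strictly complementary solution and a Lipschitzian KKT error bound. To reach a KKT residual $\varepsilon$ on it,
\[
\mbox{Phase I needs } O(\log(1/\varepsilon)) \mbox{ iterations, while Phase II needs at least } \varepsilon^{-2/3+o(1)} \mbox{ Newton steps.}
\]
Thus the work of Phase I is linear in the number of correct digits, and that of Phase II is exponential in it. The lower bound concerns the algorithm analyzed in \cite{QSDPNAL}, with the Armijo line search and with each subproblem started from the solution of the previous one. For $\cQ=0$ it holds from almost every starting point, for all bounded nondecreasing penalty parameters and all nonincreasing summable relative tolerances. With smaller tolerances it also holds for geometrically growing penalty parameters and for $\cQ=q\mathcal I$, $q>0$. Theorem \ref{thm:main} gives the exact conditions. In particular, the advantage of Phase II over Phase I described in \cite[Remark 2.3]{QSDPNAL} can be reversed once the inner steps are counted.

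Next we outline the mechanism. The dual solution set of our problem has a curved boundary. When the primal error is $r_k$, the subproblem selects a boundary point through a force of order $r_k^2$. The position of this point depends on the direction of the primal error and hardly on its size. We arrange that the direction converges slowly, so that the selected point moves by about $k^{-2}$ per outer iteration although $r_k$ decays geometrically. Newton steps are nearly tangent to the boundary, and the line search allows them to leave it only by an exponentially small amount. A telescoping inequality for eigenvalues shows that $N$ such steps cover a distance $O(N^{3/4}r_k^{1/2})$, which gives the exponent $2/3$.

The paper is arranged as follows. Section \ref{sec:problem} presents the problem and the main theorems. Section \ref{sec:outer} determines the asymptotic behavior of the outer iterates. Section \ref{sec:inner} bounds the distance covered by the Newton steps and completes the proof. Section \ref{sec:assumptions} examines the roles of the line search and of nondegeneracy, and Section \ref{sec:conclusions} concludes.

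We close this section with some notation. We write $f\lesssim g$ if $f\le cg$ for a constant $c>0$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The letter $c$ denotes a positive constant that may change from line to line. In statements about $k\to\infty$ or $\varepsilon\to0$, constants may depend on the run of the algorithm unless we say otherwise.

\section{The test problem and the main results}\label{sec:problem}

\subsection{A problem with a Lipschitzian KKT error bound}

Let $\cX$ be the space of block diagonal matrices $X=\Diag(X_1,X_2,X_3,X_4)$ with $X_i\in\cS^2$. We pose our problem on $\cX$. If it is posed on $\cS^8$ instead, both phases generate the same iterates from block diagonal starting points.

Let $(h_1,l_1)=(6,0)$ and $(h_2,l_2)=(7,3)$. For $y=(z_1,z_2,a_1,a_2,t)\in\Re^5$, define $B(y)\in\cX$ by
\[
B_i(y)=\begin{pmatrix}z_i&0\\0&a_i\end{pmatrix},\qquad
B_{i+2}(y)=5I-\begin{pmatrix}a_i-h_i&t-l_i\\ t-l_i&h_i-a_i\end{pmatrix},\qquad i=1,2.
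\]
Put $C_0=B(0)$, $\cA^*y=C_0-B(y)$ and $\ip{b}{y}=-z_1-z_2$. Let $X^*$ have the blocks $X^*_1=X^*_2=\Diag(1,0)$ and $X^*_3=X^*_4=0$. For a fixed $q\ge0$, take $\cQ=q\mathcal I$ and $C=C_0-qX^*$. Up to an additive constant, ({\bf P}) becomes
\[
({\bf P}_q)\qquad
\begin{array}{ll}
\min & f(X):=\dfrac q2\norm{X-X^*}^2
+\Big\langle\begin{pmatrix}11&0\\0&-1\end{pmatrix},X_3\Big\rangle
+\Big\langle\begin{pmatrix}12&3\\3&-2\end{pmatrix},X_4\Big\rangle\\[12pt]
{\rm s.t.}& (X_i)_{11}=1,\quad (X_i)_{22}=(X_{i+2})_{11}-(X_{i+2})_{22},\quad i=1,2,\\[4pt]
&(X_3)_{12}+(X_4)_{12}=0,\quad X\succeq0.
\end{array}
\]
When $q=0$, the variable $W$ is absent and all terms containing it are to be dropped. Note that
\begin{equation}\label{eq:lag}
\cA X=b\quad\Longrightarrow\quad \ip{C_0}{X}=\ip{B(y)}{X}-z_1-z_2\quad\mbox{for all } y\in\Re^5.
\end{equation}
We measure accuracy by the KKT residual
\[
R(W,y,S,X):=\norm{\cA X-b}+\norm{S-B(y)-q(W-X^*)}+q\norm{W-X}+\norm{X-\Pi(X-S)}.
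\]
For $X\in\cX$, we define
\[
v_i=(X_i)_{12}\ \ (i=1,2),\qquad r=\norm{X-X^*},\qquad \omega=\sqrt{v_1^2+v_2^2},\qquad e=\sqrt{r^2-2\omega^2},\qquad \rho=v_2^2/v_1^2,
\]
the last when $v_1\ne0$. Thus $e$ is the norm of the part of $X-X^*$ that does not involve $v_1,v_2$. The same quantities for $\bar X$, $X^+$ and $X^k$ are written $\bar r$, $r^+$, $r_k$, and so on. Finally, let
\[
D:=\{y\mid z_1=z_2=0,\ (a_i-h_i)^2+(t-l_i)^2\le25,\ i=1,2\},\qquad \hat y:=(0,0,6,7,0)\in D.
\]
On $D$ we have $a_i\in[1,12]$ and $t\in[-2,5]$. Also $B_3(\hat y)\succeq2I$ and $B_4(\hat y)\succeq2I$.

\begin{prop}\label{prop:regular}
Problem $({\bf P}_q)$ has the following properties.
\begin{enumerate}
\item[\rm(a)] The map $\cA$ is surjective, and the problem and its dual are strictly feasible.
\item[\rm(b)] Every feasible $X$ satisfies $f(X)\ge2\omega^2+e$. Hence $X^*$ is the unique solution, $f(X^*)=0$, and $f(X)\ge r^2$ for feasible $X$ with $r\le1$.
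\item[\rm(c)] The KKT points are $(W,y,S,X)=(X^*,y,B(y),X^*)$ with $y\in D$. The one with $y=\hat y$ is strictly complementary.
\item[\rm(d)] There are $\varepsilon_0,c>0$ such that every point with $R\le\varepsilon_0$ lies within distance $cR$ of a KKT point.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We have $\cA\cA^*=\Diag(1,1,3,3,4)$. The matrix $X^\circ$ with $X^\circ_1=X^\circ_2=I$ and $X^\circ_3=X^\circ_4=\Diag(2,1)$ is feasible. For $y^\circ=(1,1,6,7,0)$, the matrix $S^\circ:=B(y^\circ)+q(X^\circ-X^*)$ is positive definite.

(b) For every $X\succeq0$,
\begin{equation}\label{eq:yhat}
\ip{B(\hat y)}{X}\ge6\big((X_1)_{22}+(X_2)_{22}\big)+2(\tr X_3+\tr X_4).
\end{equation}
If $X$ is feasible, then $(X_i)_{22}\ge v_i^2$ and $e\le(X_1)_{22}+(X_2)_{22}+\tr X_3+\tr X_4$. The claim follows from \eqref{eq:lag}.

(c) By (b), the KKT conditions reduce to $B(y)\succeq0$ and $\ip{B(y)}{X^*}=0$, that is, to $y\in D$. The ranks of $X^*$ and $B(\hat y)$ are $2$ and $6$.

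(d) Replacing $(X,S)$ by $(\Pi(X-S),\Pi(S-X))$ moves each matrix by at most $R$. So we may assume that
\[
X,S\succeq0,\qquad XS=0,\qquad \cA X=b+O(R),\qquad S=B(y)+q(X-X^*)+O(R).
\]
Since $\cA^*$ is injective, $\norm y\lesssim1+\norm X+\norm S$. Therefore
\[
\ip{X^\circ}{S^\circ}-\ip{X}{S^\circ}-\ip{X^\circ}{S}=\ip{X-X^\circ}{S-S^\circ}\ge-cR(1+\norm X+\norm S).
\]
This shows that the points with small $R$ form a bounded set. By compactness, they are arbitrarily close to the KKT set when $\varepsilon_0$ is small. In particular, we may assume $(X_i)_{11}\ge\frac12$ and $(S_i)_{22}\ge\frac12$ for $i=1,2$. The first row of $X_iS_i=0$ reads
\begin{equation}\label{eq:row}
(X_i)_{11}(S_i)_{11}+v_i(S_i)_{12}=0,\qquad (X_i)_{11}(S_i)_{12}+v_i(S_i)_{22}=0.
\end{equation}
As $(S_i)_{12}=qv_i+O(R)$, we obtain $v_i=O(R)$, then $(S_i)_{11}=O(R)$, and then $z_i=O(R)$. Using $\ip{X^*}{X-X^*}=O(R)$, we get
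\[
\ip{B(\hat y)}{X}=\ip{B(y)}{X}+\ip{\cA X}{y-\hat y}=-q\norm{X-X^*}^2+O(R).
\]
Now \eqref{eq:yhat} gives $X-X^*=O(R)$. Hence $B_3(y),B_4(y)\succeq-cRI$. Setting $z_1=z_2=0$ and moving $y$ a fraction $O(R)$ of the way to $\hat y$ produces a point of $D$.
\end{proof}

\subsection{Phase I converges linearly}

For our problem, one iteration of exact {\sc Qsdpnal}-Phase I minimizes the augmented Lagrangian of ({\bf D}) over $W$, $y$, $S$ and $y$ in turn, and then updates $X$ with step length $\tau\sigma$. All these steps are explicit, because $\cQ$ and $\cA\cA^*$ are diagonal.

\begin{theorem}\label{thm:phase1}
Let $q\ge0$, $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$. From every starting point, exact Phase I applied to $({\bf P}_q)$ reaches $R\le\varepsilon$ in $O(\log(1/\varepsilon))$ iterations.
\end{theorem}

\begin{proof}
By the Schur complement decomposition of \cite{SCB}, the sweep over $y,S,y$ equals one joint minimization over $(S,y)$ with the proximal term $\frac\sigma2\norm{\cA^*(\cA\cA^*)^{-1}\cA(S-S^k)}^2$. So Phase I is a two-block semi-proximal ADMM whose subproblems have positive definite quadratic parts. We use the main theorem of \cite{HSZ}: for $\tau\in(0,(1+\sqrt5)/2)$, such a method converges to a KKT point if one exists, and if near that point the distance to the KKT set is at most a multiple of the proximal KKT residual, then this distance tends to zero R-linearly. Here the proximal KKT residual is equivalent to $R$. Proposition \ref{prop:regular}(d) and the Lipschitz continuity of $R$ complete the proof.
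\end{proof}

\subsection{Phase II and the lower bound}

Write $u=(W,y)$. After $S$ is eliminated, the $k$th subproblem of the ALM is to minimize
\[
\varphi_k(u):=\frac q2\norm W^2-\ip by+\frac{\sigma_k}{2}\norm{\Pi(M_k(u))}^2,\qquad
M_k(u):=\frac{X^k}{\sigma_k}-B(y)-q(W-X^*).
\]
Each $u$ determines a \emph{trial point} $(u,S,X)$, where $S=\Pi(-M_k(u))$ and $X=\sigma_k\Pi(M_k(u))$. In terms of it, $\nabla\varphi_k(u)=(q(W-X),\,\cA X-b)$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm Phase II.} Choose $u^0$ and $X^0\in\cX$. For $k=0,1,\dots$, do the following.
\begin{description}
\item[Step 1.] Starting from $u^k$, take Newton steps on $\varphi_k$ until a trial point $(u^{k+1},S^{k+1},X^{k+1})$ is accepted. An accepted point must satisfy
\begin{equation}\label{eq:stop}
\varphi_k(u^{k+1})-\inf\varphi_k\le\frac{\delta_k^2}{2\sigma_k}\norm{X^{k+1}-X^k}^2,\qquad \norm{\cA X^{k+1}-b}<1.
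\end{equation}
\item[Step 2.] Choose $\sigma_{k+1}\ge\sigma_k$.
\end{description}}}
\medskip

The first test in \eqref{eq:stop} is Rockafellar's relative criterion \cite{RockALM}. By \cite[Lemma 2.2]{QSDPNAL}, it follows from criterion (B) of that paper, after $\delta_k$ is multiplied by a constant. The second test follows from criterion (A) of that paper when its tolerances are at most $1$. We consider runs in which every inner loop terminates.

The generalized Hessian $V$ that SNCG uses at $u$ is given by
\[
\ip{d}{Vd}=q\norm{d_W}^2+\sigma_k\sum_{i,j}\Omega_{ij}\big(p_i^T(\cA^*d_y-qd_W)p_j\big)^2 .
\]
Here the $p_i$ form an orthonormal eigenbasis of $M_k(u)$, which we may choose blockwise. The weight $\Omega_{ij}\in[0,1]$ equals $1$ if the $i$th and $j$th eigenvalues are both positive, and $0$ if neither is. We need only three properties of the inner iteration.

\begin{assumption}\label{ass:newton}
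There is $\mu\in(0,1)$ such that the inner iterates $u_{j+1}=u_j+\alpha_jd_j$ satisfy:
\begin{enumerate}
\item[\rm(N1)] $-\ip{\nabla\varphi_k(u_j)}{d_j}\ge\ip{d_j}{V_jd_j}$;
\item[\rm(N2)] the $t$-component of $d_j$ is zero whenever $\partial_t\varphi_k(u_j)$ and the $t$-row of $V_j$ are zero;
\item[\rm(N3)] $\alpha_j\in(0,1]$ and $\varphi_k(u_{j+1})\le\varphi_k(u_j)+\mu\alpha_j\ip{\nabla\varphi_k(u_j)}{d_j}$.
\end{enumerate}
\end{assumption}

\begin{remark}
Algorithm SNCG of \cite{QSDPNAL,SDPNAL}, with CG started at zero, satisfies Assumption \ref{ass:newton}. It applies CG to $V_jd+\epsilon_j(0,d_y)=-\nabla\varphi_k(u_j)$. Each CG iterate is orthogonal to its residual, which gives {\rm(N1)}. In the situation of {\rm(N2)}, the whole Krylov space has zero $t$-component. These facts hold for all $\epsilon_j>0$, any number of CG iterations and any positive diagonal preconditioner.
\end{remark}

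\begin{assumption}\label{ass:param}
The matrix $X^0$ satisfies $v_1^0v_2^0\neq0$. The penalty parameters satisfy $0<\sigma_k\uparrow\sigma_\infty\le\infty$, and $\sigma_{k+1}/\sigma_k$ is bounded. The tolerances satisfy $0\le\delta_k\sigma_k\le\eta_k$, where either
\begin{enumerate}
\item[\rm(I)] $q=0$ and $\{\eta_k\}$ is nonincreasing and summable; or
\item[\rm(II)] $q>0$ and $\eta_k=\bar\eta(k+1)^{-3}$, with $\bar\eta>0$ sufficiently small in terms of $q$, $\{\sigma_k\}$ and $X^0$.
\end{enumerate}
\end{assumption}

When $\sigma_\infty<\infty$, case (I) admits every nonincreasing summable sequence $\{\delta_k\}$. The excluded matrices $X^0$ form two hyperplanes, which contain $X^0=0$. Admissible starting points exist arbitrarily close to every KKT point.

Let $R_k$ be the residual of $(u^k,S^k,X^k)$, and let $N_k$ be the number of Newton steps taken on $\varphi_k$. Let $N(\varepsilon)$ be the total number of Newton steps taken until some trial point, accepted or not, has $R\le\varepsilon$. At trial points, $R$ is equivalent to the relative residual used in the experiments of \cite{QSDPNAL}. We can now state our main result.

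\begin{theorem}\label{thm:main}
Let Phase II be applied to $({\bf P}_q)$ under Assumptions \ref{ass:newton} and \ref{ass:param}.
\begin{enumerate}
\item[\rm(a)] Every subproblem satisfies constraint nondegeneracy at its solution.
\item[\rm(b)] $r_{k+1}=(1+o(1))\,r_k/(1+(11+q)\sigma_k)$, and $R_k\asymp r_k$.
\item[\rm(c)] $N_k\ge c\,k^{-8/3}r_k^{-2/3}$ for infinitely many $k$. If $\eta_k=o(k^{-2})$, this holds for all large $k$.
\item[\rm(d)] If $\sigma_\infty<\infty$ or $\eta_k=o(k^{-2})$, then
\[
N(\varepsilon)\ge\varepsilon^{-2/3+o(1)}\qquad\mbox{as }\varepsilon\to0.
\]
If both conditions hold, then $N(\varepsilon)\ge c\,\varepsilon^{-2/3}(\log(1/\varepsilon))^{-8/3}$ for all small $\varepsilon$.
\end{enumerate}
\end{theorem}

For instance, let $q=0$, $\sigma_k\equiv1$ and $\delta_k=(k+1)^{-3}$. Then each outer iteration asymptotically divides the error by $12$, while $N_k\ge5^k$ for all large $k$.

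\section{Asymptotic behavior of the outer iterates}\label{sec:outer}

The results of this section use only the tests \eqref{eq:stop}. They do not depend on how the subproblems are solved.

\subsection{Analysis of one iteration}

Fix $X\in\cX$ and $\sigma\ge\sigma_0$, and drop the index $k$. Let $\bar X$ be the minimizer of $f+\frac1{2\sigma}\norm{\cdot-X}^2$ over the feasible set. By Slater's condition and duality \cite{RockALM}, $\varphi$ has a minimizer $\bar u=(\bar W,\bar y)$, and it satisfies $\sigma\Pi(M(\bar u))=\bar X$ and $q\bar W=q\bar X$. We call a trial point $(u^+,S^+,X^+)$ a \emph{$\delta$-solution} if it passes the first test in \eqref{eq:stop}. The trial point of $\bar u$ is a $\delta$-solution for every $\delta\ge0$. Every trial point satisfies
\begin{equation}\label{eq:Splus}
S^+=B(y^+)+q(W^+-X^*)+\frac{X^+-X}{\sigma},\qquad X^+,S^+\succeq0,\qquad X^+S^+=0.
\end{equation}

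\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[\rm(a)] For any $u$ and any $S\succeq0$, the matrix $X'=\sigma(M(u)+S)$ satisfies
\begin{equation}\label{eq:gap}
\varphi(u)-\inf\varphi\le\frac q2\norm{W-\bar X}^2+\frac1{2\sigma}\norm{X'-\bar X}^2+\ip{\bar X}{S}.
\end{equation}
Equality holds when $(u,S,X')$ is the trial point of $u$.
\item[\rm(b)] We have $\bar r\le r$. If $r\le1$, then $\bar r\le r/(1+\sigma)$ and $\bar e\le r^2/\sigma^2$.
\item[\rm(c)] If $\delta\le\frac12$, every $\delta$-solution satisfies $\norm{X^+-X}\le2r$ and $\norm{X^+-\bar X}\le2\delta r$.
\item[\rm(d)] For $i=1,2$, every trial point with $(X^+_i)_{11}>0$ satisfies
\begin{equation}\label{eq:v}
v_i=v_i^+\Big(1+\sigma q+\sigma\frac{(S^+_i)_{22}}{(X^+_i)_{11}}\Big)+\sigma q\,(W^+_i-X^+_i)_{12}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\nabla\varphi(\bar u)=0$ and $\ip{\bar X}{M(\bar u)}=\norm{\bar X}^2/\sigma$, we have
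\[
\varphi(u)-\varphi(\bar u)=\frac q2\norm{W-\bar X}^2+\frac\sigma2\norm{\Pi(M(u))}^2-\ip{\bar X}{M(u)}+\frac{\norm{\bar X}^2}{2\sigma}.
\]
Now use $M(u)=X'/\sigma-S$ and $\norm{\Pi(M(u))}\le\norm{M(u)+S}$, with equality for $S=\Pi(-M(u))$.

(b) The optimality of $\bar X$ gives $0\le\sigma f(\bar X)\le\ip{X-\bar X}{\bar X-X^*}\le r\bar r-\bar r^2$. Hence $\bar r\le r$ and $\norm{X-\bar X}\le r$. The other claims follow from Proposition \ref{prop:regular}(b).

(c) By (a), $\norm{X^+-\bar X}\le\delta\norm{X^+-X}$. Combine this with $\norm{X-\bar X}\le r$.

(d) Insert the entry $(S^+_i)_{12}$ from \eqref{eq:Splus} into the second equation of \eqref{eq:row} for $(X^+,S^+)$.
\end{proof}

The upper boundaries of the two discs that define $D$ are the graphs of
\[
g_i(t):=h_i+\sqrt{25-(t-l_i)^2},\qquad t\in[-2,5].
\]
They satisfy $g_i''\le-\frac15$, $g_1(0)=g_2(0)=11$, $g_1'(0)=0$, $g_1''(0)=-\frac15$ and $g_2'(0)=\frac34$. For $\rho\ge0$, let $T(\rho)$ be the maximizer of $g_1+\rho g_2$, and put $\psi(\rho):=g_2(T(\rho))-g_1(T(\rho))$. Then $T(\rho)\in[0,3)$, and $T$ is smooth and strictly increasing by the implicit function theorem. Since $g_2'-g_1'>0$ on $[0,3]$, the function $\psi$ is smooth, bounded and strictly increasing. Moreover,
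\begin{equation}\label{eq:T}
T(0)=\psi(0)=0,\qquad T'(0)=\frac{15}4,\qquad \psi'(0)=\frac{45}{16}.
\end{equation}

The next lemma locates the dual iterate. In it, all constants depend only on $q$ and $\sigma_0$.

\begin{lemma}\label{lem:step}
Let $v_1v_2\ne0$ and $\delta\sigma\le\eta$. Put $\theta=0$ if $q=0$, and $\theta=\eta r/\min_i|v_i|$ if $q>0$. Let $\zeta:=\eta+\theta+\sqrt r$. There is $\bar\zeta>0$ such that, if $\zeta\le\bar\zeta$, every $\delta$-solution has the following properties.
\begin{enumerate}
\item[\rm(a)] $r^+\le r/(1+\sigma/2)$, $\ e^+\lesssim\zeta r/\sigma$, $\ R(u^+,S^+,X^+)\lesssim r/\sigma$ and $\dist(y^+,D)\lesssim r$.
\item[\rm(b)] $v_i^+=(1+O(\zeta))\,v_i/(1+\sigma(q+a_i^+))$. In particular, $|v_i^+|\asymp|v_i|/\sigma$.
\end{enumerate}
If in addition $r\le2\omega$, then:
\begin{enumerate}
\item[\rm(c)] $t^+=T(\bar\rho)+O(\zeta)$ and $a_i^+=g_i(T(\bar\rho))-s_i+O(\zeta)$, where $s_1,s_2\in[0,10]$ satisfy
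\[
s_1\lesssim\zeta^2(1+\rho),\qquad s_2\lesssim\zeta^2(1+1/\rho).
\]
\item[\rm(d)] $r^+\le2\omega^+$, and $H:=\rho+1/\rho$ satisfies $H^+\le(1+c\zeta)H+c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:basic}, $r^+\le r/(1+\sigma)+2\eta r/\sigma$ and $e^+\le r^2/\sigma^2+2\eta r/\sigma$. This gives the first two bounds. Also
\begin{equation}\label{eq:smallgap}
\varphi(u^+)-\inf\varphi\le2\delta^2r^2/\sigma .
\end{equation}
By the equality case of \eqref{eq:gap}, both $q\norm{W^+-X^+}$ and $\norm{\cA X^+-b}$ are $O(\delta r)$. Together with \eqref{eq:Splus}, this bounds $R$. Proposition \ref{prop:regular}(d) then bounds $\dist(y^+,D)$.

(b) We have $S^+=B(y^+)+O(r)$, $(X_i^+)_{11}=1+O(r)$ and $a_i^+\in[\frac12,13]$. The last term of \eqref{eq:v} vanishes if $q=0$, and it is $O(\eta r)=O(\theta|v_i|)$ if $q>0$. So (b) follows from \eqref{eq:v}.

(c) Parts (a) and (b) apply in particular to $\bar u$. Thus $\bar\rho\asymp\rho$. The matrix $\bar X_i$ is singular for $i=1,2$, because its complementary block is nonzero. Hence $\pi_i:=(\bar X_i)_{22}=\bar v_i^2$, and
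\[
P:=\pi_1+\pi_2\asymp\omega^2/\sigma^2\asymp r^2/\sigma^2 .
\]
By \eqref{eq:gap} and \eqref{eq:smallgap}, $\ip{\bar X}{S^+}\lesssim\eta^2P$. Define
\[
L(y):=\ip{\bar X_3}{B_3(y)}+\ip{\bar X_4}{B_4(y)},\qquad \chi:=\tr\bar X_3+\tr\bar X_4 .
\]
By \eqref{eq:lag}, the sum $L(y)+\pi_1a_1+\pi_2a_2$ does not depend on $y$. Since $S^+=B(y^+)+O(r)$, we have $L(y^+)\le c\eta^2P+cr\chi$. It follows that
\[
2\chi\le L(\hat y)\le L(y^+)+cP\le cP+cr\chi .
\]
So $\chi\lesssim P$ and $L(y^+)\le c\zeta^2P$.

Write $T=T(\bar\rho)$. The point $(0,0,g_1(T),g_2(T),T)$ belongs to $D$, and $L\ge0$ on $D$. Therefore
\[
\textstyle\sum_i\pi_i\big(g_i(T)-a_i^+\big)\le L(y^+)\le c\zeta^2P .
\]
Let $\tilde y$ be the projection of $y^+$ onto $D$, so that $\tilde y-y^+=O(\zeta^2)$. Put $s_i:=g_i(\tilde t)-\tilde a_i\in[0,10]$. The function $\pi_1g_1+\pi_2g_2$ is strongly concave with modulus $P/5$, and $T$ maximizes it. Hence
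\[
\frac P{10}(\tilde t-T)^2+\pi_1s_1+\pi_2s_2\le c\zeta^2P .
\]
This proves (c), because $P/\pi_1=1+\bar\rho$, $P/\pi_2=1+1/\bar\rho$, and $g_1,g_2$ are Lipschitz on $[-1,4]$.

(d) By (a) and (b), $e^+\lesssim\zeta\omega^+$, so $r^+\le2\omega^+$. Apply the mean value theorem to $a\mapsto\log(1+\sigma(q+a))$. By (b) and (c), there is $a'$ between $a_1^+$ and $a_2^+$ such that
\begin{equation}\label{eq:rho}
\log\frac{\rho}{\rho^+}=\frac{2\,\big(\psi(\bar\rho)+s_1-s_2\big)}{\sigma^{-1}+q+a'}+O(\zeta).
\end{equation}
The denominator is bounded above and away from zero, the numerator is bounded, and $0\le\psi(\bar\rho)\lesssim\rho$. Thus
\[
\rho^+\le\rho\,\big(1+c(s_2+\zeta)\big),\qquad 1/\rho^+\le\big(1+c(\rho+s_1+\zeta)\big)/\rho .
\]
Adding these inequalities and using the bounds on $s_1,s_2$ completes the proof.
\end{proof}

\subsection{The drift of the dual iterates}

Let $\theta_k$ and $\zeta_k$ be the quantities of Lemma \ref{lem:step} at iteration $k$. We first check that the lemma applies along the whole tail of the run.

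\begin{lemma}\label{lem:tail}
Under Assumption \ref{ass:param}, we have $v_1^kv_2^k\ne0$ for all $k$. For all large $k$, we have $r_k\le2\omega_k$ and $H_k\lesssim k$. Moreover, $\zeta_k=o(1/k)$, and $\zeta_k=o(k^{-2})$ if $\eta_k=o(k^{-2})$.
\end{lemma}

\begin{proof}
For large $k$, Lemma \ref{lem:basic} gives $r_{k+1}\le(1+2\delta_k)r_k$. So $\{r_k\}$ is bounded and $\sum_k\norm{X^{k+1}-\bar X^k}<\infty$. A proximal point sequence with summable errors and parameters bounded away from zero converges to a solution if one exists \cite[Theorem 1]{RockPPA}. Hence $r_k\to0$.

Suppose first that we are in case (I), or that $q>0$ and the run is exact, with $\eta_k\equiv0$. The second test in \eqref{eq:stop} gives $(X_i^{k+1})_{11}>0$, and the last term of \eqref{eq:v} vanishes. So $v_1^kv_2^k\ne0$ for all $k$, and $\theta_k=0$. Lemma \ref{lem:step}(a) shows that $r_k$ decays at least geometrically. A nonincreasing summable sequence is $o(1/k)$. Thus $\{\zeta_k\}$ is summable and has the stated decay. By Lemma \ref{lem:step}(a) and (b),
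\begin{equation}\label{eq:eomega}
e_{k+1}/\omega_{k+1}\lesssim\zeta_k(1+e_k/\omega_k).
\end{equation}
Hence $e_k/\omega_k\to0$, and $r_k<2\omega_k$ from some index $k_0$ on. For $k_0$ large, Lemma \ref{lem:step}(d) gives
\begin{equation}\label{eq:H}
H_k\le(H_{k_0}+ck)\exp\Big(c\sum_{k_0\le j<k}\zeta_j\Big),
\end{equation}
so $H_k\lesssim k$.

Now consider case (II). Choose $k_0$ so that the exact run from $X^0$ satisfies $r_{k_0}<2\omega_{k_0}$ and $\sqrt{r_{k_0}}<\bar\zeta/3$. The map $X\mapsto\bar X$ is nonexpansive. By Lemma \ref{lem:basic}(c), the iterates $X^0,\dots,X^{k_0}$ therefore tend to the exact ones as $\bar\eta\to0$, uniformly over all runs. So for small $\bar\eta\le\bar\zeta/3$, the same two inequalities hold, $v_1^kv_2^k\ne0$ for $k\le k_0$, and $H_{k_0}$ is bounded independently of $\bar\eta$ and of the run.

We prove by induction that $\theta_k\le\frac13\bar\zeta(k+1)^{-2}$ for $k\ge k_0$. Suppose that this holds for all $j$ with $k_0\le j<k$. Then Lemma \ref{lem:step} applies successively to these iterations. It gives $v_1^kv_2^k\ne0$, $r_k\le2\omega_k$, geometric decay of $r_j$, and \eqref{eq:H}. Consequently $H_k\le c(k+1)$ and
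\[
\theta_k\le2\eta_k\sqrt{1+H_k}\le c\,\bar\eta\,(k+1)^{-5/2},
\]
with $c$ independent of $k$, of $\bar\eta$ and of the run. For small $\bar\eta$, this closes the induction. It also shows that $\zeta_k=O(k^{-5/2})$.
\end{proof}

\begin{prop}\label{prop:drift}
Let Assumption \ref{ass:param} hold, and put $\gamma:=11+q+1/\sigma_\infty$. Then Theorem \ref{thm:main}{\rm(b)} holds, and the $t$-component $t^k$ of $y^k$ satisfies
\[
k\,t^k\to2\gamma/3 .
\]
If $\eta_k=o(k^{-2})$, then also $k^2(t^k-t^{k+1})\to2\gamma/3$.
\end{prop}

\begin{proof}
We first show that $\rho_k\to0$. Fix $\beta>0$. If $k$ is large and $\rho_k\ge\beta$, then $\psi(\bar\rho_k)$ is bounded away from zero, while $s_2$ and $\zeta_k$ are small. By \eqref{eq:rho}, the ratio $\rho_{k+1}/\rho_k$ is then at most a constant smaller than $1$. In all cases $\rho_{k+1}\le c\rho_k$, with $c$ independent of $\beta$. Hence $\limsup\rho_k\le c\beta$, and so $\rho_k\to0$.

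By Lemma \ref{lem:tail}, $1/\rho_k\lesssim k$ and $\zeta_k=o(\rho_k)$. Therefore $s_1,s_2=O(\zeta_k)$. Both $y^{k+1}$ and the exact minimizer of $\varphi_k$ then satisfy
\[
a_i=g_i(T(\bar\rho_k))+O(\zeta_k)=11+o(1).
\]
By Lemma \ref{lem:step}(b), we get $\rho_{k+1}=(1+O(\zeta_k))\bar\rho_k$ and $\bar\rho_k/\rho_k\to1$. Now \eqref{eq:T} and \eqref{eq:rho} give
\[
\log\frac{\rho_k}{\rho_{k+1}}=\Big(\frac{45}{8\gamma}+o(1)\Big)\rho_k,\qquad\mbox{and hence}\qquad
\frac1{\rho_{k+1}}-\frac1{\rho_k}\to\frac{45}{8\gamma}.
\]
Thus $k\rho_k$ and $k^2(\rho_k-\rho_{k+1})$ both tend to $8\gamma/45$. By Lemma \ref{lem:step}(c), $t^{k+1}=T(\rho_{k+1})+O(\zeta_k)$. Since $T'(0)=15/4$, the two limits for $t^k$ follow.

Finally, \eqref{eq:eomega} gives $r_k=(\sqrt2+o(1))\omega_k$. The formula for $r_{k+1}/r_k$ now follows from Lemma \ref{lem:step}(b). By Proposition \ref{prop:regular}(d) and Lemma \ref{lem:step}(a), we have $r_{k+1}\lesssim R_{k+1}\lesssim r_k/\sigma_k\lesssim r_{k+1}$.
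\end{proof}

\section{A lower bound on the number of inner Newton steps}\label{sec:inner}

\subsection{The distance covered by $N$ steps}

The following lemma does not require any knowledge of which blocks are active at which steps. It relies on the fact that $t$ appears only in blocks $3$ and $4$.

\begin{lemma}\label{lem:short}
Let $u_0,\dots,u_N$ satisfy Assumption \ref{ass:newton} for a subproblem $\varphi$ with parameter $\sigma$. Suppose that, for every $j$, the two eigenvalues of each of the blocks $3$ and $4$ of $M(u_j)$ are at most $\Lambda\ge0$ and differ by at most $12$. Put
\[
\Delta:=\varphi(u_0)-\inf\varphi,\qquad A:=\sqrt{N\Delta/(\mu\sigma)} .
\]
Then
\[
|t_N-t_0|\le2(1+\sqrt{q\sigma})A+2\sqrt{12N(\Lambda+A)} .
\]
\end{lemma}

\begin{proof}
By (N1), (N3) and $\alpha_j\le1$,
\begin{equation}\label{eq:energy}
\sum_{j<N}\ip{u_{j+1}-u_j}{V_j(u_{j+1}-u_j)}\le\Delta/\mu .
\end{equation}
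In particular, $\sum_jq\norm{W_{j+1}-W_j}\le\sqrt{q\sigma}\,A$ by the Cauchy--Schwarz inequality, where $W_j$ is the $W$-component of $u_j$.

Fix $i\in\{1,2\}$. Let $G_j$ be block $i+2$ of $M(u_j)$, let $\lambda_j$ be its largest eigenvalue, and let $J_i:=\{j<N\mid\lambda_j>0\}$. For $j\in J_i$, take a unit eigenvector $p$ of $G_j$ for $\lambda_j$ and a unit vector $p'\perp p$. Define
\[
\xi_j:=p^T(G_{j+1}-G_j)p,\qquad \nu_j:=p'^T(G_{j+1}-G_j)p .
\]
The $j$th term of \eqref{eq:energy} is at least $\sigma\xi_j^2$, by the formula for $V$. Hence $\sum_{j\in J_i}|\xi_j|\le A$.

In the basis $(p,p')$, the matrix $G_{j+1}$ has first diagonal entry $\lambda_j+\xi_j$ and off-diagonal entry $\nu_j$. Let $\lambda'_{j+1}$ be its smaller eigenvalue. Evaluating its characteristic polynomial at $\lambda_j+\xi_j$ gives
\begin{equation}\label{eq:curv}
\nu_j^2=(\lambda_{j+1}-\lambda_j-\xi_j)(\lambda_j+\xi_j-\lambda'_{j+1})\le12\,(\lambda_{j+1}-\lambda_j-\xi_j),
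\end{equation}
because both factors lie in $[0,12]$. The difference $\max\{\lambda_{j+1},0\}-\max\{\lambda_j,0\}$ is at least $\lambda_{j+1}-\lambda_j$ for $j\in J_i$, and it is nonnegative for $j\notin J_i$. Summing over all $j<N$ shows that $\sum_{j\in J_i}(\lambda_{j+1}-\lambda_j)\le\Lambda$. Thus
\[
\sum_{j\in J_i}\nu_j^2\le12(\Lambda+A),\qquad \sum_{j\in J_i}|\nu_j|\le\sqrt{12N(\Lambda+A)} .
\]

Let $\Delta a$ and $\Delta t$ be the changes of $a_i$ and $t$ in step $j$. Then
\[
G_{j+1}-G_j+q(W_{j+1}-W_j)_{i+2}=\begin{pmatrix}\Delta a&\Delta t\\ \Delta t&-\Delta a\end{pmatrix}.
\]
This matrix maps every unit vector to a vector of length at least $|\Delta t|$. Applying it to $p$ gives $|t_{j+1}-t_j|\le|\xi_j|+|\nu_j|+q\norm{W_{j+1}-W_j}$ for $j\in J_i$. Therefore
\[
\sum_{j\in J_i}|t_{j+1}-t_j|\le(1+\sqrt{q\sigma})A+\sqrt{12N(\Lambda+A)} .
\]

If $j\notin J_1\cup J_2$, then blocks $3$ and $4$ of $M(u_j)$ have no positive eigenvalue. So $\partial_t\varphi(u_j)$ and the $t$-row of $V_j$ vanish, and $t_{j+1}=t_j$ by (N2). Adding the bounds for $i=1,2$ proves the lemma.
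\end{proof}

\begin{prop}\label{prop:count}
Under Assumptions \ref{ass:newton} and \ref{ass:param}, for all large $k$,
\[
N_k\ge c\,|t^{k+1}-t^k|^{4/3}\,r_k^{-2/3}.
\]
\end{prop}

\begin{proof}
By Theorem \ref{thm:main}(b), which was established in Proposition \ref{prop:drift}, we have $R_k\asymp r_k$ and $r_k\asymp r_{k-1}/\sigma_{k-1}$. Since $\sigma_{k+1}/\sigma_k$ is bounded, for every fixed integer $s\ge1$,
\begin{equation}\label{eq:sigma}
\sigma_k^s\,r_k\lesssim r_{k-s}\to0 .
\end{equation}

We first bound the initial gap $\Delta_k:=\varphi_k(u^k)-\inf\varphi_k$. Apply \eqref{eq:gap} with $u=u^k$ and $S=S^k$. Then $\norm{X'-X^k}\le\sigma_kR_k$, $q\norm{W^k-X^k}\le R_k$ and $\norm{X^k-\bar X^k}\le r_k$. So the first two terms of \eqref{eq:gap} are $O(\sigma_kr_k^2)$. The matrices $S^k$ are bounded. By \eqref{eq:row}, $(S_i^k)_{12}=O(r_k)$ and $(S_i^k)_{11}=O(r_k^2)$ for $i=1,2$. As $\bar v_i^k=O(r_k)$ and $\bar e_k=O(r_k^2)$, we get $\ip{\bar X^k}{S^k}=O(r_k^2)$. Thus
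\[
\Delta_k\lesssim\sigma_kr_k^2 .
\]

Every inner iterate $u$ satisfies $\varphi_k(u)\le\varphi_k(u^k)$. By the equality case of \eqref{eq:gap} and by \eqref{eq:sigma}, its trial point $(u,S,X)$ satisfies
\[
\norm{X-\bar X^k}\lesssim\sigma_kr_k,\qquad q\norm{W-\bar X^k}\lesssim\sqrt{\sigma_k}\,r_k\lesssim\sqrt{r_k}.
\]
Since $\Pi(M_k(u))=X/\sigma_k$, the eigenvalues of blocks $3$ and $4$ of $M_k(u)$ are at most $cr_k$. The trace of each of these blocks is $-10+O(\sqrt{r_k})$. So its eigenvalues differ by at most $12$ when $k$ is large.

Lemma \ref{lem:short} now applies with $\Lambda\lesssim r_k$ and $A\lesssim\sqrt{N_k}\,r_k$. Using \eqref{eq:sigma} again, we obtain
\[
|t^{k+1}-t^k|\lesssim\sqrt{N_k\sigma_k}\,r_k+N_k^{3/4}r_k^{1/2}\lesssim N_k^{3/4}r_k^{1/2}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(a) The nondegeneracy condition of \cite[Theorem 3.2]{QSDPNAL} for the $k$th subproblem says that $\cA$ maps the lineality space of the tangent cone of the semidefinite cone at $\bar X^k$ onto $\Re^5$. Equivalently, $(\cA^*y)\bar X^k=0$ only for $y=0$. By Lemma \ref{lem:tail} and \eqref{eq:v}, $\bar v_1^k\bar v_2^k\ne0$. The first column of $\bar X^k_i$ is $(1,\bar v_i^k)^T$, so blocks $1$ and $2$ of this equation force $z_i=a_i=0$. Block $3$ then forces $t\bar X_3^k=0$. But $(\bar X^k_3)_{11}\ge(\bar X^k_1)_{22}>0$, so $t=0$.

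(b) This is part of Proposition \ref{prop:drift}.

(c) We have $\sum_{j\ge k}|t^{j+1}-t^j|\ge t^k=(2\gamma/3+o(1))/k$. Hence $|t^{k+1}-t^k|\ge\gamma/(3k^2)$ for infinitely many $k$. If $\eta_k=o(k^{-2})$, Proposition \ref{prop:drift} gives this for all large $k$. Now apply Proposition \ref{prop:count}.

(d) Suppose that the first trial point $(u,S,X)$ with $R\le\varepsilon$ appears in outer iteration $K$. Then $\norm{X-X^*}\lesssim\varepsilon$ by Proposition \ref{prop:regular}(d), and $\norm{X-X^K}\le\sigma_K\varepsilon$ by \eqref{eq:Splus}. So
\[
r_K\lesssim\sigma_K\varepsilon .
\]
Since every $r_k$ is positive, $K\to\infty$ as $\varepsilon\to0$. Also $N(\varepsilon)\ge N_k$ for all $k<K$.

Suppose first that $\eta_k=o(k^{-2})$, and put $x:=r_{K-1}$. By (b), $K\lesssim\log(1/x)$ and $x\lesssim\sigma_K^2\varepsilon$. By (c),
\[
N(\varepsilon)\ge N_{K-1}\ge c\,x^{-2/3}(\log(1/x))^{-8/3}.
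\]
The right side is decreasing in $x$ for small $x$. By \eqref{eq:sigma}, $\sigma_K=x^{-o(1)}$, so $x\le\varepsilon^{1-o(1)}$. If $\sigma_\infty<\infty$, then even $x\lesssim\varepsilon$. This gives both stated bounds.

Suppose finally that $\sigma_\infty<\infty$, with no further condition on $\eta_k$. Put $\kappa:=\log(1+(11+q)\sigma_\infty)$. By (b), $\log(1/r_k)=(\kappa+o(1))k$, so $\kappa K\ge(1-o(1))\log(1/\varepsilon)$. Fix $\beta\in(0,1)$. By Proposition \ref{prop:drift}, $t^{\lfloor\beta K\rfloor}-t^K\ge c/K$. Hence some $k$ with $\lfloor\beta K\rfloor\le k<K$ satisfies $|t^{k+1}-t^k|\ge c/K^2$. For this $k$, Proposition \ref{prop:count} gives
\[
\log N(\varepsilon)\ge\log N_k\ge\big(\tfrac23\beta-o(1)\big)\kappa K\ge\big(\tfrac23\beta-o(1)\big)\log(1/\varepsilon).
\]
Since $\beta<1$ is arbitrary, the proof is complete. \qed

\section{The roles of the line search and of nondegeneracy}\label{sec:assumptions}

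\subsection{Nonmonotone line searches}

A polynomial lower bound remains if the Armijo condition in (N3) is weakened to
\[
\varphi_k(u_{j+1})\le\varphi_k(u^k)+\mu\alpha_j\ip{\nabla\varphi_k(u_j)}{d_j}.
\]
This covers the nonmonotone rule of \cite{GLL} with any memory length.

\begin{prop}
With this change to Assumption \ref{ass:newton}, Theorem \ref{thm:main} holds with the exponents $2/3$ and $8/3$ replaced by $1/2$ and $2$.
\end{prop}

\begin{proof}
All inner iterates still satisfy $\varphi_k(u_j)\le\varphi_k(u^k)$, and each single term in \eqref{eq:energy} is at most $\Delta/\mu$. So Lemma \ref{lem:short} holds with $A=N\sqrt{\Delta/(\mu\sigma)}$. The proof of Proposition \ref{prop:count} then gives $|t^{k+1}-t^k|\lesssim N_kr_k^{1/2}$. The rest of the argument is unchanged.
\end{proof}

\subsection{Nondegeneracy at the limit}

In $({\bf P}_q)$, nondegeneracy holds at every $\bar X^k$ but fails at $X^*$, since the dual solution is not unique. The following routine consequence of \cite[Theorem 3.2]{QSDPNAL} shows that, for bounded penalty parameters, this distinction accounts for the lower bound.

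\begin{prop}
Apply Phase II to any problem {\rm({\bf P})} with $\cA$ surjective and a Slater point. Let $\sigma_\infty<\infty$ and $\delta_k\in(0,1]$. Let Step 1 run Algorithm SNCG, with at least one unpreconditioned CG iteration from zero per step, until \eqref{eq:stop} first holds. Suppose that no $X^k$ is optimal, and that $(u^k,X^k)$ converges to a KKT point $(u^\infty,X^\infty)$ with constraint nondegeneracy at $X^\infty$. Then, for large $k$,
\[
N_k\lesssim\log\frac1{\delta_k\norm{\bar X^k-X^k}} .
\]
\end{prop}

\begin{proof}
Apply \cite[Theorem 3.2]{QSDPNAL} to the subproblem with data $(X^\infty,\sigma_\infty)$. It shows that all its generalized Hessians at $u^\infty$ are positive definite. By the upper semicontinuity of $\partial\Pi$, there are $c_0>0$ and a ball around $u^\infty$ on which all generalized Hessians of $\varphi_k$ are at least $c_0\mathcal I$, for all large $k$. Since $\nabla\varphi_k(u^k)\to0$, the sublevel set of $\varphi_k$ at $u^k$ lies in this ball, and the initial gap tends to zero.

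The CG directions satisfy $-\ip{\nabla\varphi_k}{d}\ge c_0\norm d^2$ and $-\ip{\nabla\varphi_k}{d}\ge c\norm{\nabla\varphi_k}^2$. The gradients $\nabla\varphi_k$ are uniformly Lipschitz. So the Armijo step lengths are bounded away from zero, and each step reduces the gap by a fixed factor. Suppose the gap has fallen below $\delta_k^2\norm{\bar X^k-X^k}^2/(8\sigma_k)$. Lemma \ref{lem:basic}(a) holds for general $\cQ$ with the first term replaced by $\frac12\ip{W-\bar X}{\cQ(W-\bar X)}$, by the same proof. It shows that the trial point has $\norm{X-\bar X^k}\le\frac12\norm{\bar X^k-X^k}$. Hence \eqref{eq:stop} holds.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the convergence theory of {\sc Qsdpnal} cannot be improved to a linear rate per Newton step under its own hypotheses. This remains true if one adds strict complementarity, a Lipschitzian KKT error bound and, for small enough tolerances, strong convexity of the objective. On the same problem, the first order phase converges linearly. The cause is that the relative stopping criterion makes the inner solver follow a slow drift along the dual solution set, although this drift is not needed to reduce the KKT residual.

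Our result has limits. We have not proved a matching upper bound, so the exponent $2/3$ may not be the worst case. The theorem does not cover tolerances outside Assumption \ref{ass:param}, other starting points for the subproblems, proximal terms in $y$, second order corrections, or implementations that cap the inner iterations or return to Phase I. It shows that a linear rate per Newton step on this class of problems requires some departure from the algorithm and parameter choices considered here.

\begin{thebibliography}{99}

\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010), 2833--2852.

\bibitem{CST16} Y. Cui, D. F. Sun and K.-C. Toh, On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions, arXiv:1610.00875.

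\bibitem{CST19} Y. Cui, D. F. Sun and K.-C. Toh, On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming, Math. Program. 178 (2019), 381--415.

\bibitem{DHDW} Z. Deng, J. Hu, K. Deng and Z. Wen, An efficient primal dual semismooth Newton method for semidefinite programming, arXiv:2504.14333.

\bibitem{DLY} L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.

\bibitem{Facchinei} F. Facchinei, Minimization of $SC^1$ functions and the Maratos effect, Oper. Res. Lett. 17 (1995), 131--137.

\bibitem{GLL} L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986), 707--716.

\bibitem{HSZ} D. Han, D. F. Sun and L. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite programming, Math. Oper. Res. 43 (2018), 622--637.

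\bibitem{KJY} S. Kang, X. Jiang and H. Yang, Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, Math. Program. (2026); arXiv:2503.20142.

\bibitem{SCB} X. Li, D. F. Sun and K.-C. Toh, A Schur complement based semi-proximal ADMM for convex quadratic conic programming and extensions, Math. Program. 155 (2016), 333--373.

\bibitem{QSDPNAL} X. Li, D. F. Sun and K.-C. Toh, QSDPNAL: A two-phase augmented Lagrangian method for convex quadratic semidefinite programming, Math. Program. Comput. 10 (2018), 703--743; arXiv:1512.08872. Statement numbers refer to the version dated December 17, 2016.

\bibitem{LDZ} F.-Y. Liao, L. Ding and Y. Zheng, Inexact augmented Lagrangian methods for conic programs: Quadratic growth and linear convergence, arXiv:2410.22683.

\bibitem{Maratos} N. Maratos, Exact penalty function algorithms for finite dimensional and control optimization problems, PhD thesis, University of London, 1978.

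\bibitem{NK} M. P. Neuenhofen and E. C. Kerrigan, A direct method for solving integral penalty transcriptions of optimal control problems, arXiv:2009.06222.

\bibitem{RockALM} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res. 1 (1976), 97--116.

\bibitem{RockPPA} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{SDPNALplus} L. Yang, D. F. Sun and K.-C. Toh, SDPNAL+: A majorized semismooth Newton-CG augmented Lagrangian method for semidefinite programming with nonnegative constraints, Math. Program. Comput. 7 (2015), 331--366.

\bibitem{SDPNAL} X.-Y. Zhao, D. F. Sun and K.-C. Toh, A Newton-CG augmented Lagrangian method for semidefinite programming, SIAM J. Optim. 20 (2010), 1737--1765.

\end{thebibliography}

\end{document}
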